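# Finite-Memory Constrained Reinforcement Learning: The Limits of State Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting the state with Lagrange multipliers lets a near-optimal agent meet its requirements on average. Over a finite window, the agent may still fall far behind them. We determine how small this transient violation can be made by any state augmentation. Consider problems with $m$ constraints and diameter $D$, and $\varepsilon$-optimal policies whose added state takes $K\ge2$ values. We show that the best worst-case violation is of order $D/\varepsilon+D/(\varepsilon^2K^{1/m})$, with no logarithmic gap. The lower bound holds even if the policy knows the model and has a free clock. Thus one bit of memory gives $D/\varepsilon^2$, which the dual dynamics of Calvo-Fullana et al. cannot beat at any fixed step size and epoch length. This level can be improved by a factor of order $1/\varepsilon$ and no more, and doing so takes $m\log_2(1/\varepsilon)+O(1)$ bits.

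## I. Introduction

An agent with conflicting requirements often has to attend to them in turn. Constrained reinforcement learning (CRL) models this by asking that the time averages of several rewards exceed given thresholds [2]. Calvo-Fullana, Paternain, Chamon and Ribeiro [1] showed that no fixed weighting of the rewards need induce such behavior. Their algorithm, A-CRL, adds one Lagrange multiplier per constraint to the state and lets the dual dynamics switch between policies. The resulting trajectories are almost surely feasible and near-optimal.

The same work reads the multipliers as a memory of constraint deficits, and argues that A-CRL has smaller *transient* violations than primal-dual methods. Its theorems, however, concern only time averages. This is the starting point of the present paper:

**(O1)** Time averages do not reveal how much memory a task needs.

If the states communicate and the constraints have slack, even a memoryless randomized policy can be feasible and near-optimal. Such a policy may neglect a requirement for a very long time. We therefore measure the largest expected deficit over a window of any length. Let $\varepsilon$ be the optimality gap and let $D$ bound the travel time between states. Under this measure the following holds (Proposition 1):

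**(O2)** With any fixed step size and epoch length that guarantee gap $\varepsilon$, the worst-case transient violation of A-CRL is at least of order $D/\varepsilon^2$.

These observations ask how much better another augmentation could be, and how large it would have to be. Our main contribution is a limit on all of them:

**(C1)** With $K$ memory states and $m$ constraints, the worst-case violation is at least of order $D/\varepsilon+D/(\varepsilon^2K^{1/m})$.

The memory may be randomized, may vary with time, and may be designed for the problem at hand. The second contribution shows that the limit is exact:

**(C2)** For every $K\ge2$ and every problem, a time-invariant policy with $K$ memory states attains this order.

Together, (C1) and (C2) give the whole trade-off (Theorem 1). Up to constants, each added bit *per constraint* halves the violation, until it reaches $D/\varepsilon$.

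### A. Related Work

Besides [1], accumulated costs have been added to the state to enforce almost-sure constraints [3]. Recently, Yu, Bae and Lee [4] used this device to learn average-reward problems with one constraint, with $\widetilde O(\sqrt T)$ regret and violation over $T$ steps. Their counter takes order $T^{3/2}$ values. These works show that particular augmentations suffice. We ask what any augmentation of a given size can achieve.

The closest work is by Klaška et al. [5], who also evaluate finite-memory randomized policies on windows placed at a random time. They prove NP-hardness, give a synthesis method, and show through examples and experiments that memory helps. Theorem 1 gives the rate at which it helps for our measure. Other stability notions behave differently. Two or three memory states suffice for the variance criteria of [6], whereas meeting several fixed-window objectives surely in a game can take exponential memory [7]. Cost–delay trade-offs in queueing [8], [9] let the controller see the exact backlog. For $m=1$, our factor $1/K$ echoes the theorem of Aldous and Shepp [10] on the least variable $K$-phase timer. We know of no earlier bound with the exponent $1/m$.

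The proofs borrow several ideas. Lemma 2 is a discrete relative of the parabolic Aleksandrov estimate of Krylov [11]. The upper bound uses steering in the manner of Blackwell [12], Hajek's drift argument [13], the variance-over-slack estimate of Kingman [14], and flows of the kind used for optimal stopping rules [15].

## II. Constrained Reinforcement Learning with Finite Memory

Consider a finite Markov decision process (MDP) with transitions $p(s'|s,a)$, initial state $s^\circ$, rewards $r=(r_0,\dots,r_m)$ and thresholds $c_1,\dots,c_m$. An *occupation measure* is a probability $\mu$ on state-action pairs with $\sum_a\mu(s',a)=\sum_{s,a}\mu(s,a)p(s'|s,a)$ for all $s'$. Writing $\mu(r_i)$ for the mean of $r_i$, the optimal value is

$$P^\star=\max_\mu\ \mu(r_0)\quad\text{s.t.}\quad \mu(r_i)\ge c_i,\quad i=1,\dots,m. \tag{P-CRL}$$

A policy with $K$ *memory states* carries a variable $q_t$ with $K$ possible values and evolves as

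$$a_t\sim\pi(\cdot\,|\,s_t,q_t),\qquad q_{t+1}\sim U(\cdot\,|\,q_t,s_t,a_t,s_{t+1}).$$

It is *clocked* if $\pi$ and $U$ may also depend on $t$. The case $K=\infty$ stands for all randomized history-dependent policies. A policy is *$\varepsilon$-optimal* if

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}r_0(s_t,a_t)\ge P^\star-\varepsilon .$$

Its *transient violation* is

$$W=\max_{1\le i\le m}\ \sup_{n\ge1}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\Big[\sum_{u=t}^{t+n-1}\big(c_i-r_i(s_u,a_u)\big)\Big]_+ .$$

Averaging over the position $t$ of the window discards start-up effects. It also prevents a policy from hiding its deficits behind an early surplus.

**Theorem 1.** *Fix $m\ge1$ and $C\in(0,1/4]$. For an integer $D\ge2$, consider all problems such that*

- **(A1)** *some occupation measure $\mu^\dagger$ has $\mu^\dagger(r_i)\ge c_i+C$ for all $i\ge1$;*
- **(A2)** *all rewards lie in $[0,1]$;*
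- **(A3)** *for each state $y$, some stationary policy reaches $y$ from every state in expected time at most $D$.*

*Let $W^\star$ be the supremum, over these problems, of the infimum of $W$ over $\varepsilon$-optimal policies with $K$ memory states. There is $\varepsilon_0(m)>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $2\le K\le\infty$,*

$$W^\star\asymp\frac D\varepsilon+\frac{D}{\varepsilon^2K^{1/m}}, \tag{1}$$

*with constants depending only on $m$ and $C$. The lower bound also holds for clocked policies. The upper bound is attained by unclocked policies whose time averages are almost surely feasible.*

*Proof.* See Appendices A and B. ∎

Assumptions (A1) and (A2) correspond to those in [1]. Assumption (A3) bounds the diameter and replaces the unbiased rollouts assumed there. It allows policies that mix arbitrarily slowly, and (1) does not depend on the numbers of states and actions.

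Theorem 1 is about what a policy can do. The policies that attain it are built from the model, and we make no claim about the cost of learning them. We have not optimized the constants. In the lower bound, the constant is of order $m^{-3}$.

### A. Augmentation with Rounded Counters

The policy behind (C2) stores the constraint surpluses coarsely. Let $L\asymp D/\varepsilon$ and choose a resolution $N$ between $1$ and order $1/\varepsilon$. Each of the $m$ counters lives on a grid of $O(N)$ points, whose spacing is $L/N$ near zero and widens further out. A *table* assigns an action to each pair of MDP state and counter value.

**Algorithm 1: Execution with rounded counters**

1. At $s^\circ$, reset the counters and draw one of $m+3$ precomputed tables.
2. Play the action given by the table.
3. Add to each counter the difference between its reward and a fixed target, and round to the grid without bias. Once a counter reaches an end of the grid, freeze all counters.
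4. With probability $1/(NL)$, travel to $s^\circ$ and go to Step 1. Otherwise go to Step 2.

The tables come from a dynamic program with a quadratic penalty on the counters. Its value function is convex once the penalty is added back, so rounding costs no more than its variance. This holds even when the agent has no cheap action with which to correct the rounding noise. For small $K$ we use a different policy, which needs only one bit (Lemma 4).

## III. Discussions and Implications

Each term of (1) comes from a variant of the monitoring problem of [1].

**Example 1 (Monitoring with travel).** The states are $0,\dots,D$. The agent may stay or move to a neighbor. Let $r_0=\mathbb I(s=0)$, $r_1=\mathbb I(s=D)$ and $c_1=1/2$. Here and in Appendix C, unused constraints have $r_i\equiv1$ and $c_i=1/2$.

An $\varepsilon$-optimal agent can cross the corridor only once in order $D/\varepsilon$ steps. This gives the first term, whatever the memory.

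**Example 2 (Monitoring with changing visibility).** A state $\sigma\in\{-1,1\}^m$ records which of $m$ regions are in view. The rewards are
$$r_i=\frac{1+\sigma_i}{2},\qquad r_0=1-\frac1m\sum_{i\ge1}r_i,$$
and $c_i=1/2$. Under the action *stay*, $\sigma$ is redrawn uniformly with probability $1/\tau$ and is otherwise unchanged. The action *leave* leads to a transit state $\bot$, where all rewards are zero. At $\bot$ the agent names any $\sigma$, and moves there with probability $1/(D-1)$. Otherwise it remains at $\bot$.

Always staying is optimal in Example 2, but the deficits then perform an $m$-dimensional random walk with steps of size $\tau$. The agent can afford to reposition only rarely. To use these corrections well, it must remember where the walk is.

### A. Memory and the Number of Constraints

A rough count explains the exponent. Suppose $K$ memory states cover a region of diameter $D/\varepsilon$ in $\mathbb R^m$. Their spacing is then about $D/(\varepsilon K^{1/m})$. Choose $\tau$ somewhat below this spacing. The memory cannot follow the walk, so a variance of order $\tau$ per step goes uncorrected. The agent can afford only $\varepsilon$ of slack, so its deficits reach $\tau/\varepsilon$.

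An arbitrary memory need not encode deficits at all. The proof therefore assigns to each augmented state a point of $\mathbb R^m$, based on its forecast of future surplus. It then shows that a process with few possible values at each time cannot spread in all directions while having almost no drift.

**Remark 1.** For $\beta\in[0,1]$, violation of order $D/\varepsilon^{1+\beta}$ is attainable on all problems if and only if $K$ is at least of order $\varepsilon^{-(1-\beta)m}$. In particular, keeping only $m-1$ counters with $O(1/\varepsilon)$ levels each loses a factor $\varepsilon^{-1/m}$, however they are updated. In this sense, the choice in [1] of one added coordinate per constraint cannot be improved.

### B. Dual Dynamics

A-CRL starts from $\lambda_0=0$. During epoch $k$, which lasts $T_0$ steps, it follows a policy that maximizes the average of $r_0+\sum_i\lambda_{i,k}(r_i-c_i)$. It then sets

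$$\lambda_{i,k+1}=\Big[\lambda_{i,k}-\frac{\eta}{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}\big(r_i(s_t,a_t)-c_i\big)\Big]_+ .$$

**Proposition 1.** *Let A-CRL use deterministic stationary maximizers that are optimal from every initial state. Let $\varepsilon$ be sufficiently small, and suppose that a pair $(\eta,T_0)$ makes A-CRL $\varepsilon$-optimal on all problems satisfying (A1)–(A3). Then on one of them $W$ is at least an absolute constant times $D/\varepsilon^2$.*

*Proof.* See Appendix C. ∎

Thus, in the worst case, the real-valued multipliers of A-CRL do no better than one well-used bit. The comparison concerns performance only, since the one-bit policy is designed from the model and A-CRL needs only Lagrangian maximizers.

## IV. Conclusions

We have determined how memory, optimality and transient violation trade off in CRL. The worst-case violation of epoch-based dual dynamics is at least of order $D/\varepsilon^2$, and no policy can guarantee less than order $D/\varepsilon$. Between these levels the violation decays as $K^{-1/m}$. One rounded counter per constraint achieves this rate, and neither another encoding nor a clock improves on it.

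## Appendix A: Proof of the Lower Bound in Theorem 1

Norms are Euclidean. By the Hahn–Banach theorem, there is a linear functional $\mathrm{LIM}$ on bounded sequences that lies between the lower and upper limits of the Cesàro means. It is positive and shift-invariant. Write $\bar{\mathbb E}Y_t=\mathrm{LIM}_t\,\mathbb EY_t$, and define $\bar{\mathbb P}$ likewise.

Let $g=(r_i-c_i)_{i=1}^m$, and let $g_t$ be its value at time $t$. For every $n$ we have $n\bar{\mathbb E}g_{t,i}\ge-W$. Hence $W<\infty$ implies $\bar{\mathbb E}g_{t,i}\ge0$. We take $\varepsilon\le2^{-30}/m$.

### A. Policies with Unlimited Memory

**Proposition 2.** *In Example 1, every $\varepsilon$-optimal policy has $W\ge\frac18\lfloor D/(16\varepsilon)\rfloor$.*

*Proof.* The example satisfies (A1)–(A3), and $P^\star=1/2$. Assume $W<\infty$. Then $\bar{\mathbb P}(s_t=D)\ge1/2$ and $\bar{\mathbb P}(s_t=0)\ge1/2-\varepsilon$, so the interior states have mass at most $\varepsilon$.

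Let $n=\lfloor D/(16\varepsilon)\rfloor$. A window of length $n$ that starts at $0$ and visits $D$ contains at least $D/2$ interior steps. By Markov's inequality, this event has $\bar{\mathbb P}$-probability at most $2n\varepsilon/D\le1/8$. So with probability at least $1/4$ the window misses $D$, and its deficit is $n/2$. ∎

### B. Forecasts and Their Geometry

The first lemma says that if discounted future sums are small, then their forecast rarely jumps.

**Lemma 1.** *Let $X_t$ be a finite, possibly time-inhomogeneous, Markov chain, and let $g_t=g(X_t)\in\mathbb R^m$. For $H\ge2$ and $\gamma=1-1/H$, put*
$$G_t=\sum_{j\ge0}\gamma^jg_{t+j},\qquad \Phi_t=\mathbb E[G_t|X_t],\qquad \xi_t=g_t+\gamma\Phi_{t+1}-\Phi_t .$$
*Suppose $\bar{\mathbb E}|G_t|\le b$ with $b>0$, and let $v_t=\mathbb E[\min(|\xi_t|,16b)^2\,|\,X_t]$. Then $\bar{\mathbb P}(v_t>2^{11}b^2/H)\le1/8$.*

*Proof.* Let $R=16b$. Define $F(z)=|z|^2/2$ for $|z|\le2R$ and $F(z)=2R|z|-2R^2$ otherwise. This function is convex and differentiable, and $0\le F(z)\le2R|z|$. The remainder $F(z+y)-F(z)-\nabla F(z)\cdot y$ is nonnegative and nondecreasing along rays in $y$. When $|z|\le R$ it is therefore at least $\frac12\min(|y|,R)^2$.

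For fixed $t$, the martingale $M_j=\mathbb E[G_t|X_t,\dots,X_{t+j}]$ has increments $\gamma^j\xi_{t+j}$, and $\mathbb E|M_j|\le\mathbb E|G_t|$. Summing the remainders gives

$$\frac12\sum_{j\ge0}\gamma^{2j}\,\mathbb E\big[v_{t+j}\,\mathbb I(|M_j|\le R)\big]\le2R\,\mathbb E|G_t| .$$

With $\vartheta=2^{11}b^2/H$, the expectation on the left is at least $\vartheta\,(\mathbb P(v_{t+j}>\vartheta)-\mathbb E|G_t|/R)$. The series converges uniformly in $t$, so we may apply $\mathrm{LIM}$ term by term. Since $\sum_j\gamma^{2j}\ge H/2$,

$$\bar{\mathbb P}(v_t>\vartheta)\le\frac1{16}+\frac{128b^2}{\vartheta H}=\frac18. \qquad ∎$$

The second lemma is the source of the exponent $1/m$.

**Lemma 2.** *Let $X_t$ take values in a set of $n$ elements. Let $\Psi_t$ be uniformly bounded maps from this set to $\mathbb R^m$, and put $\Delta_t=\Psi_{t+1}(X_{t+1})-\Psi_t(X_t)$. Fix $a\in(0,1]$, and call $(t,x)$ spread if $\mathbb E[\,|e\cdot\Delta_t|\mid X_t=x]\ge a$ for every unit vector $e$. If $\bar{\mathbb P}((t,X_t)\text{ is spread})\ge1/2$, then*
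$$\bar{\mathbb E}\,\big|\mathbb E[\Delta_t|X_t]\big|\ge(a/8)^2\,n^{-1/m}.$$

*Proof.* Give the closed unit ball $B\subset\mathbb R^m$ its uniform probability measure, and let $h=(a/(8n))^{1/m}$. Fix $T$. We build continuous functions $u_t$ on $B$ backwards, starting from $u_T=0$.

Given $u_{t+1}$, choose for each $x$ a number $w_t(x)$ such that
$$\varphi_{t,x}(\theta)=\theta\cdot\Psi_t(x)-w_t(x)-u_{t+1}(\theta)$$
satisfies $\int_B[\varphi_{t,x}]_+=h^{m+1}$. This is possible by the intermediate value theorem. Set $u_t=u_{t+1}+\max_x[\varphi_{t,x}]_+$. Then $\int_Bu_0\le Tnh^{m+1}$.

Define $F_t=\max_{\theta\in B}\{\theta\cdot\Psi_t(X_t)-u_t(\theta)\}$. We have $F_T\le\sup|\Psi|$, and averaging over $\theta$ gives $F_0\ge-\int_Bu_0$. Hence

$$F_T-F_0\le\sup|\Psi|+Tnh^{m+1}. \tag{2}$$

By construction $F_t\le w_t(X_t)$. So on the event $X_t=x$,

$$F_{t+1}-F_t\ge\theta\cdot\Delta_t+\varphi_{t,x}(\theta)\qquad\text{for all }\theta\in B. \tag{3}$$

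There are two cases.

- If $\varphi_{t,x}(\theta)\ge h$ for some $\theta$, then (3) gives $F_{t+1}-F_t\ge\theta\cdot\Delta_t+h$.
- Otherwise $\{\varphi_{t,x}\ge0\}$ has measure greater than $h^m$, so it contains points $\theta,\theta'$ at distance at least $h$. Taking the better of the two in (3) gives
$$F_{t+1}-F_t\ge\tfrac12(\theta+\theta')\cdot\Delta_t+\tfrac12|(\theta-\theta')\cdot\Delta_t|.$$

In both cases,

$$\mathbb E[F_{t+1}-F_t\,|\,X_t]\ge\frac{ah}2\,\mathbb I\big((t,X_t)\text{ is spread}\big)-\big|\mathbb E[\Delta_t|X_t]\big| .$$

The right side does not depend on $T$. Take expectations, sum over $t<T$, use (2), and let $T\to\infty$. This yields

$$\bar{\mathbb E}\big|\mathbb E[\Delta_t|X_t]\big|\ge\frac{ah}4-nh^{m+1}=\frac{ah}8\ge\Big(\frac a8\Big)^2n^{-1/m}. \qquad ∎$$

### C. Policies with Finite Memory

**Proposition 3.** *Let $\tau=2^{-28}D/(m\varepsilon K^{1/m})$, and suppose $\tau\ge56mD$. Then Example 2 satisfies (A1)–(A3), and every $\varepsilon$-optimal clocked policy with $K$ memory states has $W>V$, where $V=2^{-30}\tau/(m^2\varepsilon)$.*

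*Proof.* Assumptions (A2) and (A3) are immediate. For (A1), let the agent stay at $(1,\dots,1)$ and return there whenever it is displaced. It spends at least a fraction $\tau/(\tau+D)\ge3/4$ of its time there. Always staying shows that $P^\star\ge1/2$.

Suppose $W\le V$. The chain $X_t=(s_t,q_t)$ takes at most $3^mK$ values.

*Step 1: discounted sums are small.* We have $r_0+\frac1m\sum_{i\ge1}r_i=\mathbb I(s\ne\bot)$. So $\varepsilon$-optimality gives

$$\bar{\mathbb P}(s_t=\bot)+\frac1m\sum_i\bar{\mathbb E}g_{t,i}\le\varepsilon, \tag{4}$$

where every term is nonnegative. Using $|y|=y+2[-y]_+$ in each coordinate,
$$\bar{\mathbb E}\Big|\sum_{j<n}g_{t+j}\Big|\le2mV+m\varepsilon n .$$

Take $H=V/\varepsilon\ge2$ in Lemma 1. Then $G_t$ is an average of these window sums over a geometric length $n$ with mean $H$. So the lemma applies with $b=3mV$.

*Step 2: the drift is small.* Put $\Psi_t(X_t)=\Phi_t-\tau g_t$. Under *stay*, the conditional mean of $g_t+\tau(g_{t+1}-g_t)$ is zero. Since $\mathbb E[\xi_t|X_t]=0$,

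$$\mathbb E[\Delta_t|X_t]=\frac{\mathbb E[\Phi_{t+1}|X_t]}H-\mathbb E\big[(g_t+\tau(g_{t+1}-g_t))\,\mathbb I(a_t\ne\text{stay})\,\big|\,X_t\big].$$

By shift invariance, entries to $\bot$ and exits from it each have rate $\bar{\mathbb P}(s_t=\bot)/(D-1)$, which is at most $2\varepsilon/D$ by (4). In particular $\bar{\mathbb P}(a_t\ne\text{stay})\le2\varepsilon$. As $|g_t|=\sqrt m/2$,

$$\bar{\mathbb E}\big|\mathbb E[\Delta_t|X_t]\big|\le3m\varepsilon+\sqrt m\,\varepsilon+\frac{4\sqrt m\,\tau\varepsilon}D\le\frac{8m\tau\varepsilon}D=2^{-25}K^{-1/m}. \tag{5}$$

*Step 3: most states are spread.* Call $(t,x)$ good if *stay* has probability at least $1/2$ there, $|\Phi_t|\le16b$, and $v_t\le2^{11}b^2/H$. By Markov's inequality and Lemma 1, good pairs have mass at least $1-4\varepsilon-\frac1{16}-\frac18\ge\frac12$. Condition on a good pair and fix a unit vector $e$.

For uniform $\sigma'$ we have $\mathbb E(e\cdot\sigma')^2=1$ and $\mathbb E(e\cdot\sigma')^4\le3$. The Paley–Zygmund inequality gives $\mathbb P(|e\cdot\sigma'|\ge1/2)\ge3/16$. By symmetry, $|e\cdot(\sigma'-\sigma)|\ge1/2$ with probability at least $3/32$. A redraw has probability at least $1/(2\tau)$, so

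$$\mathbb P\big(|e\cdot\tau(g_{t+1}-g_t)|\ge\tau/4\big)\ge\frac1{22\tau}.$$

Next, $\gamma(\Phi_{t+1}-\Phi_t)=\xi_t-g_t+\Phi_t/H$. Hence
$$|\Phi_{t+1}-\Phi_t|\le2|\xi_t|+7m\le2|\xi_t|+\tau/16 .$$
Our bound on $\varepsilon$ gives $16b\ge\tau$. Therefore

$$\mathbb P\big(|\Phi_{t+1}-\Phi_t|>\tau/8\big)\le\mathbb P\big(|\xi_t|>\tau/32\big)\le\frac{2^{21}b^2}{H\tau^2}=\frac9{512\tau}\le\frac1{44\tau}.$$

So $|e\cdot\Delta_t|\ge\tau/8$ with probability at least $1/(44\tau)$. Every good pair is thus spread with $a=1/352$.

Lemma 2 now bounds the left side of (5) from below by $K^{-1/m}/(3\cdot2816^2)$. This exceeds $2^{-25}K^{-1/m}$, a contradiction. ∎

If instead $\tau<56mD$, then $D/(\varepsilon^2K^{1/m})=O(m^2D/\varepsilon)$, and Proposition 2 already covers both terms of (1). This completes the lower bound.

## Appendix B: Proof of the Upper Bound in Theorem 1

Here $\lesssim$ hides constants that depend only on $m$. Let $\mu^\star$ solve (P-CRL), and put
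$$\mu=(1-\varepsilon/2)\mu^\star+(\varepsilon/2)\mu^\dagger .$$
Then $\mu(r_0)\ge P^\star-\varepsilon/2$ and $\mu(r_i)\ge c_i+C\varepsilon/2$.

Let $f=r-\mu(r)\in[-1,1]^{m+1}$, and let $Z_t$ be the sum of $f$ over the first $t$ steps. A hat, as in $\hat f$ and $\hat Z_t$, keeps only the $m$ constraint coordinates. Fix $\alpha\in(0,1/2]$ and an integer $1\le N\le1/\alpha$, and set
$$L=\lceil D/\alpha\rceil,\qquad H=NL .$$

A *trip* to $y$ follows the policy of (A3) until $y$ is reached. Its duration $\zeta$ has $\mathbb E\zeta\le D$. Since this bound holds from every state,
$$\mathbb E\zeta^2\le2\,\mathbb E\sum_{t<\zeta}(\zeta-t)\le2D^2. \tag{6}$$
For a function $u$ of the state, write $pu(s,a)=\sum_{s'}p(s'|s,a)u(s')$.

### A. From Cycles to Windows

**Lemma 3.** *Suppose a policy runs in independent, identically distributed cycles that start at $s^\circ$. Suppose the length $\ell$ of the first cycle satisfies*

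$$\mathbb E\ell\ge H,\quad \mathbb E\ell^2\lesssim H^2,\quad |\mathbb EZ_\ell|\lesssim\alpha H,\quad \mathbb E|\hat Z_\ell|^2\lesssim L^2,\quad \mathbb E\sum_{t<\ell}|\hat Z_t|\lesssim HL. \tag{7}$$

*If $\alpha$ is a sufficiently small multiple of $C\varepsilon$, then the policy is $\varepsilon$-optimal and almost surely feasible, and $W\lesssim L+L/(NC\varepsilon)$.*

*Proof.* By the law of large numbers, the time average of $f$ converges almost surely to $\bar f=\mathbb EZ_\ell/\mathbb E\ell$, and $|\bar f|\lesssim\alpha$. Choose $\alpha$ so that this bound is at most $C\varepsilon/4$. This gives $\varepsilon$-optimality, and feasibility with slack $C\varepsilon/4$.

Fix $i\ge1$ and let $S_t=Z_{t,i}-t\bar f_i$, so that $\mathbb ES_\ell=0$. Since $\alpha H\le L$, (7) and the Cauchy–Schwarz inequality give
$$\mathbb ES_\ell^2\lesssim L^2,\qquad \mathbb E\sum_{t<\ell}|S_\ell-S_t|\lesssim HL .$$

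The averages that define $W$ converge to expectations under the stationary version of this regenerative process. In that version, let $R_t$ be the sum of $f_i-\bar f_i$ from time $t$ to the end of the current cycle. The last estimate, divided by $\mathbb E\ell$, gives $\mathbb E|R_t|\lesssim L$.

The sum of $f_i-\bar f_i$ over $[0,n)$ equals $R_0-R_n+Y$, where $Y$ adds the totals of the cycles that start in $(0,n]$. Each cycle total has mean zero given the past, so
$$\mathbb EY^2=n\,\mathbb ES_\ell^2/\mathbb E\ell\lesssim nL/N .$$
The deficit of the window is at most

$$|R_0|+|R_n|+|Y|-\frac{nC\varepsilon}4\le|R_0|+|R_n|+\frac{Y^2}{nC\varepsilon}.$$

The right side is nonnegative, and its expectation has the required bound. ∎

### B. One Bit of Memory

**Lemma 4.** *For $N=1$, some policy with two memory states satisfies (7).*

*Proof.* Let $\mathcal P$ be the set of functions $\phi$ with $\phi(s^\circ)=0$ and $\delta_\phi:=1+\phi-p\phi\ge0$ at all state-action pairs. Summing this inequality along trips shows that the span of $\phi$ is at most $D$. So $\mathcal P$ is nonempty, compact and convex, and $\delta_\phi\le1+D\le L$.

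Since $\mu(\delta_\phi)=1$, the measure
$$\chi_\phi=\sum_{s,a}\mu(s,a)\,\delta_\phi(s,a)\,p(\cdot|s,a)$$
is a probability, and it is continuous in $\phi$. By Kakutani's fixed point theorem, some $\phi\in\mathcal P$ maximizes $\phi'\mapsto\chi_\phi(\phi')$ over $\mathcal P$. Linear programming duality then gives weights $\omega\ge0$, supported on $\{\delta_\phi=0\}$, with

$$\sum_{s,a}\omega(s,a)\big(p(\cdot|s,a)-\mathbf 1_s\big)=\chi_\phi-\mathbf 1_{s^\circ}. \tag{8}$$

Pairing (8) with $\phi$ shows that $\omega$ has mass at most $D$.

The policy has two modes. In the *working* mode it picks actions in proportion to $L\mu+\omega$. After playing $(s,a)$, it ends this mode with probability $\delta_\phi(s,a)/L$. In the *returning* mode it makes a trip to $s^\circ$, which completes the cycle.

Let $\omega'$ be the expected visit counts of a trip to $s^\circ$ started from $\chi_\phi$. Place mass $L\mu+\omega$ on the working mode and $\omega'$ on the returning mode. The flow out of the working mode is $\chi_\phi$, and the flow back is $\mathbf 1_{s^\circ}$. By (8), this measure is invariant.

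Start anywhere in its support in the working mode. The expected sum of $\delta_\phi$ until the mode ends is at most $L$, by the choice of the ending probability. Telescoping $\phi$ shows that the expected duration exceeds this sum by at most $D$. So the expected time left in a cycle is always at most $L+2D$. As in (6), $\mathbb E\ell^2\lesssim L^2$.

The support therefore has a single recurrent class. Cycles end at rate one under the invariant measure, so the expected visit counts of a cycle are $L\mu+\omega+\omega'$. Hence $\mathbb E\ell\ge L$ and $|\mathbb EZ_\ell|\lesssim D\le\alpha L$. The remaining bounds in (7) follow from $|Z_t|\lesssim t$. ∎

### C. Steering with Unlimited Memory

We next build a policy with unlimited memory, which the following subsection compresses.

**Lemma 5.** *Some history-dependent policy has $\mathbb E|Z_{t+n}-Z_t|^2\lesssim L^2+\alpha^2n^2$ for all $t$ and $n$.*

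*Proof.* Let $d=m+1$. Let $\mathcal C\subset\mathbb R^d$ be the set of values $\mu'(f)$ over all occupation measures $\mu'$. It is compact and convex, and it contains $0$. Let $A$ be its closed $\alpha$-neighborhood. The support function of $A$ is $h_A(\theta)=h_{\mathcal C}(\theta)+\alpha|\theta|$.

John's theorem for symmetric bodies [16] gives a centered ellipsoid $\mathcal E$ with
$$\mathcal E\subset A\cap(-A)\subset\sqrt d\,\mathcal E .$$
Let its semi-axes be $w_je_j$, with $e_j$ orthonormal. Then $\alpha\lesssim w_j\lesssim1$.

*Step 1: directions that are hard to steer have little noise.* Let $\mu'$ satisfy $|\mu'(f)-y|\le\alpha$ for some $y\in\mathcal E$. Let $X^\circ$ be the sum of $f$ over $L$ steps of the stationary chain defined by $\mu'$. We claim that

$$\mathbb E(e_j\cdot X^\circ)^2\lesssim w_jL^2. \tag{9}$$

For convex sets with a common interior point, the support function of the intersection is the infimal convolution of their support functions, and the infimum is attained [17, Cor. 16.4.1]. So $e_j=\theta-\theta'$ with $h_A(\theta)+h_A(\theta')\le\sqrt d\,w_j$. In particular $|\theta|,|\theta'|\lesssim w_j/\alpha$.

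Linear programming duality gives a function $u$ with
$$k:=h_{\mathcal C}(\theta)-\theta\cdot f+u-pu\ge0 .$$
Summing along trips shows that the span of $u$ is $\lesssim|\theta|D\lesssim w_jL$. Since $-y\in A$,
$$\mu'(k)\le h_{\mathcal C}(\theta)+\alpha|\theta|-\theta\cdot y\le2h_A(\theta).$$
Do the same for $\theta'$ and subtract. This gives
$$e_j\cdot f=\tilde u-p\tilde u+\tilde k,\qquad \|\tilde u\|_\infty\lesssim w_jL,\qquad \mu'(|\tilde k|)\lesssim w_j .$$

Write $F_t=e_j\cdot f(s_t,a_t)$. By telescoping and stationarity, $\mathbb E[\sum_{t\le t'<L}F_{t'}\,|\,s_t,a_t]$ has mean absolute value $\lesssim w_jL$. Since $|F_t|\lesssim1$ and $(\sum_tF_t)^2\le2\sum_tF_t\sum_{t'\ge t}F_{t'}$, (9) follows.

*Step 2: the policy.* Divide time into blocks of length $L$, and set $z_0=0$. In block $k$, put
$$y_k=-d^{-1/2}\sum_j\operatorname{sign}(e_j\cdot z_k)\,w_je_j\in\mathcal E,$$
and choose $\mu_k$ with $|\mu_k(f)-y_k|\le\alpha$. Draw a state from $\mu_k$, make a trip to it, and then follow the policy of $\mu_k$, stopping when the block ends.

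Let $X_k$ be the sum of $f$ over the block, and let $\mathbb E_k$ condition on the earlier blocks. Set
$$z_{k+1}=z_k+Ly_k+X_k-\mathbb E_kX_k .$$
The sum $X_k$ differs from a copy of $X^\circ$ by $\lesssim\zeta$. So $|\mathbb E_kX_k-Ly_k|\lesssim\alpha L$. By (6) and (9), the conditional variance of $e_j\cdot X_k$ is $\lesssim w_jL^2+D^2\lesssim w_jL^2$.

*Step 3: stability.* The coordinate $z=e_j\cdot z_k$ moves to $z^+=z-a\operatorname{sign}z+\xi$, where
$$a=Lw_j/\sqrt d\lesssim L,\qquad |\xi|\lesssim L,\qquad \mathbb E_k\xi=0,\qquad \mathbb E_k\xi^2\lesssim aL .$$
Choose $\beta\asymp1/L$ with $\beta a\le1$, $\beta|\xi|\le1$ and $\beta^2\mathbb E_k\xi^2\le\beta a/4$. Then $\mathbb E_ke^{\pm\beta\xi}\le e^{\beta a/4}$. The function $\log\cosh$ is $1$-Lipschitz and has slope at least $1/2$ on $[1,\infty)$. Hence

$$\mathbb E_k\cosh(\beta z^+)\le e^{-\beta a/4}\cosh(\beta z)+O(\beta a),$$

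where the last term is needed only when $\beta|z|<2$. Iterating gives $\sup_k\mathbb E\cosh(\beta\,e_j\cdot z_k)\lesssim1$, so $\mathbb E|z_k|^2\lesssim L^2$.

Finally, $Z_{kL}-z_k$ changes by $\lesssim\alpha L$ per block, and $Z_t$ changes by $\lesssim L$ within a block. The lemma follows. ∎

### D. Compression to Rounded Counters

**Lemma 6.** *For every integer $1\le N\le1/\alpha$, some policy with $\lesssim N^m$ memory states satisfies (7).*

*Proof.* Let $\gamma=1-1/H$. Let $\nu\ge1$ be geometric with mean $H$, independent of the trajectory. For a nonnegative process $U_t$ that is independent of $\nu$ and has $U_0=0$,

$$\mathbb E\sum_{t<\nu}U_t=\sum_{t\ge1}\gamma^t\,\mathbb EU_t\le H\,\mathbb EU_\nu. \tag{10}$$

*Step 1: a benchmark.* Let $M=\lceil L/\alpha\rceil$ and draw $t$ uniformly from $\{0,\dots,M-1\}$. Simulate $t$ steps of the policy of Lemma 5, make a trip to the simulated state, and continue that policy from there.

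Let $\tilde Z$ denote the partial sums of the simulated and continued run. The actual sum $Z_\nu$ differs from $\tilde Z_{t+\nu}-\tilde Z_t$ by $\lesssim\zeta$. Also
$$\mathbb E[\tilde Z_{t+\nu}-\tilde Z_t]=\frac1M\sum_{j\ge0}\gamma^j\,\mathbb E[\tilde Z_{j+M}-\tilde Z_j].$$
By Lemma 5, this benchmark policy has

$$x:=\mathbb EZ_\nu,\qquad |x|\lesssim\alpha H,\qquad \mathbb E|\hat Z_\nu|^2\le C_0L^2,\qquad C_0\lesssim1. \tag{11}$$

*Step 2: the grid.* Let $y_0=0$ and
$$y_{j+1}=y_j+\frac LN+\frac{y_j^2}{8H},$$
stopping at the first point $y_{\max}\ge(1+4\sqrt m)H$. There are at most $N+1$ points in $[0,L]$, and at most $1+8N2^{-k}$ in $[2^kL,2^{k+1}L]$. So the grid $\mathcal G=\{\pm y_j\}$ has $\lesssim N$ points.

The counter $z_t\in\mathcal G^m$ starts at $0$. At each step we add $\hat f$ and round each coordinate without bias to an adjacent grid point. Since $L/N\ge1$, the rounding variance in coordinate $i$ is at most $L/N+z_{t,i}^2/(8H)$.

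When a coordinate reaches $\pm y_{\max}$, the stored counter is frozen. For the analysis only, $z_t$ then continues with exact increments. The rounding errors are martingale differences, so (10) gives, for any table,

$$\mathbb E|z_\nu-\hat Z_\nu|^2\le mL^2+\tfrac18\mathbb E|z_\nu|^2. \tag{12}$$

Let $\mathcal F$ be the event that freezing occurs before time $\nu$. Given the history at freezing, some coordinate of $z_\nu$ has mean at least $y_{\max}-H$ in absolute value. Thus

$$16mH^2\,\mathbb P(\mathcal F)\le\mathbb E|z_\nu|^2. \tag{13}$$

*Step 3: one table for each weighting.* Fix $\lambda\in\mathbb R^{m+1}$ and $\kappa>0$. Define

$$J(s,z)=\sup\ \mathbb E_s\big[\lambda\cdot Z_\nu-\kappa|z+\hat Z_\nu|^2\big],$$

where the supremum is over all policies. The function $J(s,z)+\kappa|z|^2$ is a supremum of affine functions of $z$, so it is convex. With $\tilde J=\gamma J-(1-\gamma)\kappa|z|^2$, the Bellman equation is

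$$J(s,z)=\max_a\Big\{\lambda\cdot f(s,a)+\sum_{s'}p(s'|s,a)\,\tilde J\big(s',z+\hat f(s,a)\big)\Big\}.$$

At unfrozen $z$, let the table choose a maximizing action. The function $\tilde J+\kappa|z|^2$ is also convex. By Jensen's inequality, unbiased rounding lowers the expected value of $\tilde J$ by at most $\kappa$ times the rounding variance.

At frozen $z$, let the table follow a stationary optimal policy for the $\gamma$-discounted reward $\lambda\cdot f-2\kappa z\cdot\hat f$. This ignores only the term $\kappa|\hat Z_\nu|^2$ in $J$, whose mean lies in $[0,2\kappa mH^2]$. So it loses at most $2\kappa mH^2$.

Telescope the Bellman equation up to freezing or time $\nu$, whichever comes first. Adding the two losses, we obtain for this table

$$\mathbb E\big[\lambda\cdot Z_\nu-\kappa|z_\nu|^2\big]\ge J(s^\circ,0)-\kappa\,\mathbb E|z_\nu-\hat Z_\nu|^2-2\kappa mH^2\,\mathbb P(\mathcal F).$$

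By (11)–(13),

$$\lambda\cdot\mathbb EZ_\nu-\tfrac34\kappa\,\mathbb E|z_\nu|^2\ge\lambda\cdot x-\kappa(C_0+m)L^2. \tag{14}$$

*Step 4: mixing tables.* Each of the finitely many tables gives a point $(\mathbb EZ_\nu,\frac34\mathbb E|z_\nu|^2)\in\mathbb R^{m+2}$. Take the convex hull of these points and add the ray $\{0\}\times\mathbb R_+$.

This closed convex set contains $(x,(C_0+m)L^2)$. Otherwise some $(\lambda,\kappa)$ with $\kappa\ge0$ would separate them strictly. A small perturbation would make $\kappa>0$, contradicting (14).

By Carathéodory's theorem, a mixture of at most $m+3$ tables has $\mathbb EZ_\nu=x$ and $\mathbb E|z_\nu|^2\lesssim L^2$. By (12), it also has $\mathbb E|\hat Z_\nu|^2\lesssim L^2$.

Run Algorithm 1 with this mixture, so that $\ell=\nu+\zeta$. The first four bounds in (7) follow from these estimates and (6). For the fifth, (10) bounds the terms with $t<\nu$ by $H\,\mathbb E|\hat Z_\nu|\lesssim HL$, and the trip adds $\lesssim DL$. The policy has at most $(m+3)|\mathcal G|^m+1\lesssim N^m$ memory states. ∎

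To finish, fix $\alpha\asymp C\varepsilon$ as in Lemma 3, and let $K_1N^m$ bound the memory in Lemma 6. If $2\le K<K_1$, use Lemma 4. Otherwise use Lemma 6 with
$$N=\min\big\{\lfloor(K/K_1)^{1/m}\rfloor,\ \lfloor1/\alpha\rfloor\big\}.$$
In both cases $1/N\lesssim K^{-1/m}+\varepsilon$, and Lemma 3 gives the upper bound in (1).

## Appendix C: Proof of Proposition 1

We use three problems, each of which satisfies (A1)–(A3).

*The step size must be small.* Take one state and two actions, with rewards $(r_0,r_1)=(\beta,0)$ and $(0,1)$. Let $\beta=\min(1,\eta/8)$ and $c_1=1/4$. The multiplier alternates between $0$ and $\eta/4$, and the actions alternate with it. The average reward is $\beta/2$, while $P^\star=3\beta/4$. Hence $\eta\le32\varepsilon$.

*The epochs must be long.* In Example 1, the maximizer heads for $0$ and stays there when $\lambda<1$. It heads for $D$ and stays there when $\lambda>1$. Let $Q_k=T_0(\lambda_k-1)/\eta$, which changes by at most $T_0/2$ per epoch.

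During a run of epochs with $Q_k<0$, the agent occupies $D$ at most once. During a run with $Q_k>0$, it is away from $D$ for at most $D$ steps. So eventually $-T_0\le Q_k\le(T_0+D)/2$, and the projection is inactive. Changes in $Q_k$ then equal deficits, so $W=O(T_0+D)$. Proposition 2 forces $T_0=\Omega(D/\varepsilon)$.

*Slow multipliers allow large deficits.* Let the states $s_t\in\{0,1\}$ be independent fair coins. Take two actions with rewards $(r_0,r_1)=(1,s)$ and $(0,1)$, and let $c_1=1/2$. The maximizer collects $r_1=s_t$ when $\lambda<1$, and $r_1=1$ when $\lambda>1$.

Put $b=T_0/\eta$, and let $Q(t)=b\lambda_k$ at the epoch boundary $t=kT_0$. Then $Q\le b+T_0/2$ at all boundaries. Let $S_t$ be the random walk with steps $1/2-s_t$. The deficit increments are at most those of $S$, with equality in epochs that start with $Q<b$. So for boundaries $u\le u'$,

$$Q(u')\le\max\Big\{Q(u)+S_{u'}-S_u,\ \max_{u\le u''\le u'}(S_{u'}-S_{u''})\Big\}. \tag{15}$$

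Let $n=\lceil b^2\rceil$ and $t>n$. Consider the piecewise linear path that starts at $S_{t-n}$, falls by $2b$ over $[t-n,t]$, and rises by $b/2$ over $[t,t+n]$. Since $b\ge1/(32\varepsilon)$ is large, Donsker's theorem shows that $S$ stays within $b/20$ of this path with probability at least an absolute constant.

On that event, apply (15) from the first boundary after $t-n$. Since $T_0=\eta b\le b/100$, it gives $Q<b$ at every boundary in $[t-T_0,t+n]$. The deficit over $[t,t+n)$ is therefore $S_{t+n}-S_t\ge2b/5$. Hence
$$W=\Omega(T_0/\eta)=\Omega(D/\varepsilon^2). \qquad ∎$$

## References

[1] M. Calvo-Fullana, S. Paternain, L. F. O. Chamon, and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," arXiv:2102.11941, 2021.

[2] E. Altman, *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] A. Sootla et al., "Sauté RL: Almost surely safe reinforcement learning using state augmentation," in *ICML*, 2022.

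[4] K. Yu, S. Bae, and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093, 2026.

[5] D. Klaška, A. Kučera, V. Kůr, V. Musil, and V. Řehák, "Optimizing local satisfaction of long-run average objectives in Markov decision processes," in *AAAI*, 2024. arXiv:2312.12325.

[6] T. Brázdil, K. Chatterjee, V. Forejt, and A. Kučera, "Trading performance for stability in Markov decision processes," arXiv:1305.4103, 2013.

[7] K. Chatterjee, L. Doyen, M. Randour, and J.-F. Raskin, "Looking at mean-payoff and total-payoff through windows," *Information and Computation*, 2015.

[8] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Information Theory*, 2002.

[9] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Information Theory*, 2007.

[10] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, 1987.

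[11] N. V. Krylov, "Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation," *Siberian Mathematical Journal*, 1976.

[12] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, 1956.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Advances in Applied Probability*, 1982.

[14] J. F. C. Kingman, "Some inequalities for the queue GI/G/1," *Biometrika*, 1962.

[15] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," in *STOC*, 1995.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[17] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
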